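# A Telescoping Proof of Hypergeometric Concentration

Claude

*Autonomous unpublished manuscript*

**Abstract**

We derive the concentration theorem of Hush and Scovel for the hypergeometric distribution, in a slightly stronger form, from one telescoping sum and elementary inequalities.

---

A population of $n$ items contains $m$ defectives, and $K(n_1,n,m)$ is the number of defectives in a uniformly random subset of size $n_1$. Tail bounds for this variable are used in learning theory to compare errors on two parts of a sample (Vapnik, 1998; Cannon, Ettinger, Hush, & Scovel, 2002). Serfling (1974) proved a Gaussian tail bound whose rate depends on $n_1$ and $n$. Building on an argument of Vapnik, Hush and Scovel (2003) gave one whose rate also improves when $m$ is near $0$ or $n$. Greene and Wellner (2017) compare these bounds with later ones. Here we prove the theorem of Hush and Scovel by showing that, beyond the mean, the upper tail divided by the appropriate Gaussian function is nonincreasing. The proof is self-contained and uses no martingale or moment generating function.

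The statement is as follows.

**Theorem 0.1.** *Let $n\ge 1$ and $0\le n_1,m\le n$ be integers, let $K=K(n_1,n,m)$, and put*

$$\alpha_{n_1,n,m}=\max\left(\frac1{n_1+1}+\frac1{n-n_1+1},\ \frac1{m+1}+\frac1{n-m+1}\right).$$

*For every $\gamma\ge\frac12$,*

$$\mathcal P(K-E(K)>\gamma)<e^{-2\alpha_{n_1,n,m}(\gamma^2-1/4)}$$

*and*

$$\mathcal P(K-E(K)<-\gamma)<e^{-2\alpha_{n_1,n,m}(\gamma^2-1/4)}.$$

This contains the theorem of Hush and Scovel, which assumes $\gamma\ge2$ and has $\gamma^2-1$ in place of $\gamma^2-\frac14$.

Two other routes to their theorem deserve comparison with ours. Hush and Scovel bound the ratio of consecutive tails by the ratio of consecutive point probabilities. They extend the latter to a real variable, locate the point where it equals one, bound its logarithmic derivative, integrate, and compare a sum with an integral. The resulting bound is not centered at the mean. For the upper tail it contains $(k-E(K)+\Delta-1)^2$ with $0<\Delta<1$, and the 2003 report replaces this by the larger number $(k-E(K))^2$, a step that does not follow as written. We keep their plan of multiplying ratios of consecutive tails, but estimate each ratio by an identity that is already centered at the mean.

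The shortest other route we know goes through Serfling's inequality. For $1\le n_1\le n/2$ its rate satisfies

$$\frac{n}{n_1(n-n_1+1)}\ge\frac1{n_1+1}+\frac1{n-n_1+1}.$$

Larger samples are handled by a reverse martingale or by passing to the complement (Bardenet & Maillard, 2015; George, 2024). Exchanging $n_1$ and $m$ then gives the theorem, even with $\gamma^2$ in the exponent. Written out, this route constructs a martingale, proves Hoeffding's lemma and applies it conditionally to each increment, estimates a sum of inverse squares, and optimizes an exponential Markov inequality. Lee and Kim (2026, Lemma 4) give a compact account of the martingale part. The proof below needs none of these steps and treats all sample sizes at once. Its only analytic ingredient is the inequality

$$\ln\frac{1+u}{1-u}=2\Big(u+\frac{u^3}{3}+\cdots\Big)\ge 2u,\qquad 0\le u<1. \tag{1}$$

The telescoping sum, equation (2) below, is classical. It is the hypergeometric analogue of de Moivre's formula for the binomial mean deviation (Ramasubban, 1958; Diaconis & Zabell, 1991). Ai and Pelekis (2026) use it at the mean to obtain lower bounds on $\mathcal P(K\ge E(K))$. The general idea of deriving concentration from such summation or integration by parts identities is familiar from Stein's method (Chatterjee, 2007; Nourdin & Viens, 2009). Our contribution is to deduce from (2) the ratio bound (3), which yields the theorem directly.

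*Proof.* Write $n_2=n-n_1$, $E=E(K)=mn_1/n$ and $N=n_1n_2/n$. For every integer $k$ put

$$p(k)=\frac{\binom mk\binom{n-m}{n_1-k}}{\binom n{n_1}},\qquad d(k)=\sum_{i\ge k}p(i),\qquad w(k)=\frac{(m-k)(n_1-k)}{n}\,p(k),$$

where binomial coefficients vanish outside their usual range. Applying $(a-i+1)\binom a{i-1}=i\binom ai$ to both factors in the numerator of $p$ gives $w(k-1)=k(n_2-m+k)p(k)/n$. Hence $w(k-1)-w(k)=(k-E)p(k)$, and by telescoping,

$$w(k)=\sum_{i>k}(i-E)p(i). \tag{2}$$

Fix an integer $k$ with $x=k-E\ge-\frac12$, and suppose that $d(k+1)>0$. Then $n_1-k$ and $m-k$ are both at least $1$, and so is their weighted mean

$$\frac{n_2}{n}(n_1-k)+\frac{n_1}{n}(m-k)=N-x.$$

Applying $(a+b)^2\ge4ab$ to the two summands, and then (2), we get

$$(N-x)^2p(k)\ge4Nw(k)\ge4N(x+1)\,d(k+1).$$

Since $d(k)=d(k+1)+p(k)$, it follows that

$$\frac{d(k)}{d(k+1)}\ge1+\frac{4N(x+1)}{(N-x)^2}=\frac{(N+x+1)^2+2(N-x)-1}{(N-x)^2}\ge\left(\frac{N+x+1}{N-x}\right)^2. \tag{3}$$

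Let $\alpha=\frac1{n_1+1}+\frac1{n_2+1}$. Because $n\ge 4N$, we have $\frac1\alpha=\frac{nN+n+1}{n+2}\ge N+\frac12$. By (1) with $u=\frac{2x+1}{2N+1}$, the right side of (3) is therefore at least $e^{4u}\ge e^{2\alpha(2x+1)}$. In other words,

$$d(k+1)\,e^{2\alpha(x+1)^2}\le d(k)\,e^{2\alpha x^2}.$$

This also holds when $d(k+1)=0$, so $d(k)e^{2\alpha(k-E)^2}$ is nonincreasing on the integers $k\ge E-\frac12$. The first of these integers lies within $\frac12$ of $E$, and $d\le1$, so the sequence never exceeds $e^{\alpha/2}$. Taking $k$ to be the least integer greater than $E+\gamma$ gives

$$\mathcal P(K-E>\gamma)=d(k)\le e^{-2\alpha((k-E)^2-1/4)}<e^{-2\alpha(\gamma^2-1/4)}.$$

Exchanging $n_1$ and $m$ leaves $p(k)$ unchanged, as one sees by writing it in factorials. Thus $\alpha$ may be replaced by $\alpha_{n_1,n,m}$, which proves the first inequality. The second is the first applied to $n_1-K$, which is distributed as $K(n_1,n,n-m)$ and has the same coefficient $\alpha_{n_1,n,n-m}=\alpha_{n_1,n,m}$.

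♦
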